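# Causal Discovery in a Mixture of K DAGs Is Possible at All but Θ(log K) Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

When data come from an unlabeled mixture of directed acyclic graphs (DAGs), nodes that are nonadjacent in every component can be dependent under every conditioning set. These *emergent edges* can fill the entire graph, so learning the component DAGs is generally thought to require interventions, parametric models, or generic parameters. This paper determines how much causal structure mixing can hide. Consider $K$ components of comparable weights on $n$ discrete variables, with bounded in-degree and possibly conflicting causal orders. Under a faithfulness condition on each component separately, observational data determine the skeleton and v-structures of every component outside a set of $O(\log K)$ nodes, regardless of $n$. An algorithm achieves this with $K^{O(1)}\log n$ samples in time $n^{O(\log K)}$. If the components differ pairwise on a sufficiently large multiple of $\log K$ nodes, all their Markov equivalence classes are recovered exactly. The error, the threshold for exact recovery, and, for statistical query algorithms, the exponent of the running time are each optimal up to constant factors. Finally, for arbitrary state spaces and mixing variables, the ambiguity is bounded by a constant times the mutual information between the data and the mixing variable.

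## 1 Introduction

### 1.1 Motivation

A population with hidden subtypes, or a system that switches between regimes, is described by several DAGs over the same variables. The samples carry no labels, and an edge may be present in one DAG and absent or reversed in another.

Varıcı et al. (2024a) asked which causal relationships can be learned from such data, and analyzed the question through conditional independence (CI). They showed that, under mixture faithfulness, any two nodes whose mechanisms vary across components are inseparable. If all mechanisms vary, the graph of inseparable pairs is therefore complete, however sparse the components are. They regarded the recovery of the components, and even of the union of their edges, as ill-posed without further assumptions, and later turned to interventions (Varıcı et al., 2024b).

Some ambiguity is real. Two independent fair bits are also an equal mixture of a correlated pair and an anticorrelated pair. However, this example involves one edge, whereas the number of emergent edges can be quadratic in $n$. We ask which of these two scales reflects the information in the distribution.

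### 1.2 Contribution

We measure the distance between two DAGs by the number of nodes that must be deleted to make them Markov equivalent. Our contributions are as follows.

- We recover every component to within distance $O(\log K)$, and return no graph that is farther than this from all components (Theorem 1). We need no common causal order, out-degree bound, positivity, separation of the components, or faithfulness of the mixture. The result also covers continuously drifting parameters.
- We recover all Markov equivalence classes exactly when the components are at pairwise distance at least a constant times $\log K$ (Theorem 2).
- We bound the ambiguity by the information in the mixing variable, for arbitrary state spaces (Theorem 3).
- We prove matching lower bounds (Theorems 4 and 5), and show that ordinary strong faithfulness cannot replace our assumption (Proposition 1).

The main idea is to run independence tests in sequence along a single sample, conditioning each test on the values seen in the earlier ones. Whenever mixing distorts a test, the tested variables reveal information about the label, and there are only $\log K$ nats to reveal. Conditioning causes errors of its own by opening colliders, but these affect few nodes and are avoided by choosing the tests at random.

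### 1.3 Related Work

**Causal discovery in DAG mixtures.** Spirtes (1995), Saeed et al. (2020), Strobl (2023), and Varıcı et al. (2024a) represent the exact CI relations of a mixture. There may be no such relations under our assumptions. We instead use approximate independencies that hold at particular values of the conditioning variables, in the spirit of Boutilier et al. (1996).

**Rank and moment methods.** Anandkumar et al. (2012) learn the union of undirected component graphs under rank conditions, with an alphabet larger than $K$. Gordon et al. (2023) identify the parameters of nondegenerate mixtures on a known DAG of bounded degree. The closest result is that of Mazaheri et al. (2026). They recover the equivalence class of a DAG of bounded total degree that is *shared* by all components, for generic parameters, using $n^{O(\log K)}$ rank tests and an oracle for product mixtures. Their recovery is exact in that setting. We allow different and conflicting DAGs with hubs, and our finite-sample guarantee involves no condition on how the components' parameters relate to each other. Frot et al. (2019) and Agrawal et al. (2023) treat pervasive confounding under restrictions on the functional form.

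**Techniques.** Conditioning on a few variables to weaken a global dependence is the pinning idea of Montanari (2008) and Raghavendra & Tan (2012). Our count of distorted tests uses the classical bound for Bayesian sequence prediction (Solomonoff, 1978), in the exponential form of Hutter & Muchnik (2007). Generating candidates and then pruning them is common in list-decodable learning (Charikar et al., 2017). Our computational lower bound combines the Fourier argument of Blum et al. (1994) with the encoding of parities in mixtures (Feldman et al., 2008; Chen & Moitra, 2019).

## 2 Recovery Framework for DAG Mixtures

**DAG models.** All DAGs have node set $\mathbf V=\{1,\dots,n\}$, $n\ge2$, and in-degree at most $d\ge1$. A triple $(i,k,j)$ is *unshielded* if $k$ is adjacent to both $i$ and $j$ while $i$ and $j$ are nonadjacent.

**Definition 1 (Pattern and Distance)** *A pattern is an undirected graph in which some unshielded triples are marked. The pattern of a DAG is its skeleton with the v-structures marked. The distance $\mathrm{dist}(H,H')$ is the least size of a set $Z$ such that $H$ and $H'$ induce the same pattern on $\mathbf V\setminus Z$.*

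This is a metric on patterns, and we apply it to DAGs through their patterns. Two DAGs are at distance zero exactly when they are Markov equivalent (Verma & Pearl, 1990).

**Definition 2 (Questions and Tests)** *A question is a pair $\{i,j\}$ or a triple $(i,k,j)$. Its endpoints are $i$ and $j$.*

- *A pattern answers a pair with **yes** if $i$ and $j$ are nonadjacent, and with **no** otherwise.*
- *It answers a triple only if the triple is unshielded, with **yes** if it is marked and **no** otherwise.*

*A test of a question is a tuple $\tau=(i,j,S)$, where $|S|\le d$ and $S$ contains no node of the question. Its block is $B(\tau)=\{i,j\}\cup S$.*

Fix a topological order of each DAG. If the DAG answers yes to a question, name the endpoints so that $i$ precedes $j$. Then $(i,j,\mathrm{pa}(j))$ is a test of that question, called its *canonical* test.

A *panel* is a list of questions with pairwise disjoint node sets. Two patterns agree outside $Z$ if and only if $Z$ meets every question to which they give opposite answers. Taking a maximal disjoint family of such questions gives the following fact.

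> **(P)** If $\mathrm{dist}(H,H')\ge6M$, there is a panel of $M$ questions on which one of the two patterns always answers yes and the other always answers no.

**Probability models.** Except in Section 4.2, each variable takes at most $s$ values, where $s\ge2$. A *network* $(\mathcal G,q)$ is a DAG together with a distribution that factorizes according to it. For a distribution $\mu$, the dependence measured by a test is

$$\mathrm{dep}_\mu(i,j,S)\triangleq\sum_{x_S}\mu(x_S)\,\big\|\mu_{ij\mid x_S}-\mu_{i\mid x_S}\otimes\mu_{j\mid x_S}\big\|_1 .$$

A *context* is an event $c=\{X_T=x_T\}$, with size $|c|=|T|$. Its *cost* under $q$ is $|c|+\log(1/q(c))$. Logarithms are natural unless a base is shown.

**Definition 3 (Context Faithfulness)** *Let $\alpha\in(0,1]$ and $\kappa\ge1$. A network $(\mathcal G,q)$ is $(\alpha,\kappa)$-context faithful if every context $c$ with $q(c)>0$ has an exceptional set of at most $\kappa\cdot\mathrm{cost}(c)$ nodes with the following property. If $\mathcal G$ answers no to a question that avoids the exceptional set, then $\mathrm{dep}_{q(\cdot\mid c)}(\tau)\ge\alpha$ for every test $\tau$ of that question.*

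For the empty context there are no exceptions, and we call that special case *ordinary $\alpha$-faithfulness*. It is a quantitative form of adjacency faithfulness and of one half of orientation faithfulness (Ramsey et al., 2006; Uhler et al., 2013). Definition 3 adds that a small amount of evidence can weaken these dependencies at only a few nodes. Two standard classes satisfy it. The first consists of tree-structured networks, the main case studied by Varıcı et al. (2024a).

**Lemma 1 (Context-Faithful Networks)**

1. *Consider a binary network whose skeleton is a forest, with arbitrary out-degrees and table entries in $[\theta,1-\theta]$. Suppose that for each edge $i\to j$, switching $x_i$ from 0 to 1 changes $q(X_j=1\mid x_{\mathrm{pa}(j)})$ by at least $\theta$, in a direction that does not depend on the other parents. Then the network is $(\theta^{4d+14},2)$-context faithful.*
2. *Consider an ordinarily $\alpha$-faithful network, a metric on $\mathbf V$, and a radius $R$. Suppose that conditioning on nodes at distance more than $R$ from a set $B$, $|B|\le d+2$, never changes the law of $X_B$ by more than $\alpha/8$ in $\ell_1$. If balls of radius $(d+1)R$ have at most $\kappa$ nodes, then the network is $(\alpha/2,\kappa)$-context faithful.*

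**Mixture model.** A latent variable $L$, discrete or continuous, selects a network $(\mathcal G_L,p_L)$. We observe independent samples from $p_{\mathrm M}=\mathbb E[p_L]$.

**Definition 4 (Dominated Mixture)** *For $w\in(0,1/2]$, the mixture is $w$-dominated if $p_{\mathrm M}(x)\ge w\,p_\ell(x)$ for all $\ell$ and $x$. We write $h\triangleq\log(1/w)$.*

A finite mixture with all weights at least $w$ is $w$-dominated. Thus $h=O(\log K)$ when the $K$ weights are at least $K^{-O(1)}$.

Drifting systems are also covered. Take $K$ equally likely regimes, each with its own DAG. Let the logarithms of the table entries be $\Lambda$-Lipschitz, in the maximum norm, in a hidden parameter that is uniform on $[0,1]^D$. Integrating over a cube of side $1/n$ gives $w=e^{-\Lambda}/(Kn^D)$.

## 3 Causal Discovery Objective

We seek guarantees for the component DAGs themselves, given only samples from $p_{\mathrm M}$.

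**Objective₁:** recover the set of component patterns, with an error that does not grow with $n$ for finite mixtures;

**Objective₂:** give a graphical condition under which the error is zero;

**Objective₃:** show that the error, the condition, and the computational cost cannot be substantially improved.

## 4 Recovery Analysis in Mixtures of DAGs

This section addresses the first two objectives. All proofs are in Appendix A.

### 4.1 Recovery of the Component DAGs

Throughout, constants and $O(\cdot)$ depend only on $d,s,\alpha,\kappa$. The algorithm knows these parameters and $w$. It does not need to know the number of components.

**Theorem 1 (Recovery at All but $O(h)$ Nodes)** *There is a constant $C$ for which the following holds. Consider any $w$-dominated mixture of $(\alpha,\kappa)$-context faithful networks. Given $w^{-C}\log(n/\delta)$ samples, Algorithm 1 runs in time $n^{Ch}\log(2/\delta)$. With probability at least $1-\delta$, it returns a set $\mathcal H$ of patterns such that*

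1. *every component DAG is within distance $Ch$ of a member of $\mathcal H$;*
2. *every member of $\mathcal H$ is within distance $Ch$ of a component DAG;*
3. *$|\mathcal H|$ is at most the number of distinct component patterns.*

In particular, if two such mixtures have the same distribution, every DAG of either one is within distance $2Ch$ of a DAG of the other. For drifting systems, the error is $O(\Lambda+\log K+D\log n)$ nodes.

Pooling the exceptional sets from statements 1 and 2 separates true edges from emergent ones.

**Corollary 1 (Emergent Edges)** *If there are $K$ components, then outside a set of at most $2CKh$ nodes, a pair is adjacent in some member of $\mathcal H$ if and only if it is adjacent in some component DAG.*

The error vanishes when the DAGs are not too similar.

**Theorem 2 (Exact Recovery)** *There is a constant $C'$ for which the following holds. Consider a finite mixture of $(\alpha,\kappa)$-context faithful networks with weights at least $w$. Suppose that $\mathrm{dist}(\mathcal G_\ell,\mathcal G_{\ell'})\ge C'h$ for all $\ell\ne\ell'$. Then the number of components and the Markov equivalence class of each can be recovered exactly, with probability at least $1-\delta$, from $w^{-C'}\log(n/\delta)$ samples in time $n^{C'h}\log(2/\delta)$.*

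For fixed $w$, the DAGs need only differ on a constant number of nodes, and they may coincide everywhere else.

### 4.2 Identifiability in General State Spaces

Now let the variables and $L$ take values in arbitrary standard Borel spaces. Write $\mathrm{aff}(\mu,\nu)=\int\sqrt{d\mu\,d\nu}$ for the Hellinger affinity.

We call a network *uniformly $\alpha$-faithful* if the following holds for every question it answers with no and every set $S$, of any size, that avoids the question. For almost every $x_S$, the conditional law of the two endpoints has affinity at most $e^{-\alpha}$ with every product law. For Gaussian networks, this amounts to a lower bound on the absolute values of the corresponding partial correlations.

**Theorem 3 (Information Bound)** *Consider two mixtures of uniformly $\alpha$-faithful networks, with mixing variables $L$ and $L'$, that have the same distribution of $X$. Then $L$ and $L'$ can be coupled so that*

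$$\mathbb E\,\mathrm{dist}(\mathcal G_L,\mathcal G'_{L'})\le\frac{3(d+1)}{\alpha}\,\big(I(X;L)+I(X;L')\big).$$

With at most $K$ components on each side and arbitrary weights, the right-hand side is at most $6(d+1)\alpha^{-1}\log K$.

### 4.3 Algorithmic Perspective

We return to the setting of Theorem 1 and fix the parameters

$$r=d+2,\qquad\varepsilon=\frac{\alpha}{64},\qquad\kappa'=\kappa+\frac{128}{\alpha^2},\qquad\eta=\frac{\varepsilon w^2}{2},$$

$$N_1=\Big\lceil\frac4{w\eta}\Big\rceil,\qquad N_2=\Big\lceil\frac{16}{w^2}\Big\rceil,\qquad\beta=\frac{\eta}{2N_1},\qquad m=\Big\lceil\frac{4}{\varepsilon^{2}}\Big(h+\log\frac3\beta\Big)\Big\rceil,$$

$$t=\max\Big\{\frac{h\,(r+\log(2s^r/\varepsilon))}{\log(1+\varepsilon)},\ \ rm(1+\log s)+\log\frac3\beta\Big\}.$$

Let $z_0=\kappa't$, $M(z)=\lceil8(z_0+z)\rceil$, and $M=M(z_0)$. Then $m,t,z_0,M$ are $O(h)$, and $N_1,N_2$ are $w^{-O(1)}$.

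Let $\hat p$ be the empirical distribution of a first sample. A test $\tau$ *passes in context $c$* if $\hat p(c)>0$ and $\mathrm{dep}_{\hat p(\cdot\mid c)}(\tau)\le\alpha/2$. The analysis assumes the following event, whose probability is bounded in Appendix A.6:

$$\|\hat p(X_B\mid c)-p_{\mathrm M}(X_B\mid c)\|_1\le\varepsilon\quad\text{whenever }|B|\le r,\ |c|\le t,\ p_{\mathrm M}(c)\ge we^{-t}.\tag{1}$$

The next lemma limits the errors caused by conditioning. We write $\mathrm{cost}_\ell$ for the cost under $p_\ell$.

**Lemma 2 (Tests in a Context)** *For each $\ell$ and each context $c$ with $p_\ell(c)>0$, there is a set $Z_\ell(c)$ of at most $\kappa'\,\mathrm{cost}_\ell(c)$ nodes with the following property. Let $\tau$ be a test of a question that avoids $Z_\ell(c)$, and let $\|\mu-p_\ell(X_{B(\tau)}\mid c)\|_1\le4\varepsilon$.*

1. *If $\mathcal G_\ell$ answers yes and $\tau$ is canonical, then $\mathrm{dep}_\mu(\tau)<\alpha/2$.*
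2. *If $\mathcal G_\ell$ answers no, then $\mathrm{dep}_\mu(\tau)>\alpha/2$.*

**Stage 1: Candidates.** For every context with $|c|\le t$, we build a pattern $H_c$, much as the PC algorithm does (Spirtes et al., 2000). A pair is adjacent if none of its tests passes in $c$. An unshielded triple is marked if one of its tests passes in $c$.

**Lemma 3 (Stage 1 Output)** *For every $\ell$, some candidate satisfies $\mathrm{dist}(H_c,\mathcal G_\ell)\le z_0$.*

Other candidates may contain many emergent edges, or miss edges that cancel in the mixture. The remaining stages remove those candidates.

**Stage 2: Sequential tests.** Let $Q$ be a panel, and let $\sigma$ assign one test to each of its questions. Given a sample $x$ and a uniform seed $\omega\in\{1,\dots,|Q|\}^m$, start from the empty context $c_0$. In round $u=1,\dots,m$:

1. take the test assigned to question number $\omega_u$, and call its block $B_u$;
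2. record whether that test passes in $c_{u-1}$;
3. set $c_u=c_{u-1}\cap\{X_{B_u}=x_{B_u}\}$.

Let $F_\sigma$ be the set of $(x,\omega)$ for which at least half of the rounds pass. Write $P_\ell$ and $P$ for the laws of $(X,\omega)$ when $X\sim p_\ell$ and $X\sim p_{\mathrm M}$, respectively. Then $P\ge wP_\ell$.

**Lemma 4 (Sequential Testing)** *Let $Q$ be a panel of $M(z)$ questions.*

1. *If $\mathcal G_\ell$ answers yes to all but at most $z$ of them, then $P_\ell(F_\sigma)\ge1-\beta$ for some $\sigma$.*
2. *If $\mathcal G_\ell$ answers no to all but at most $z$ of them, then $P_\ell(F_\sigma)\le\beta$ for every $\sigma$.*

The correct $\sigma$ depends on the unknown component, because components have different separating sets. There are too many assignments to take the union of all the events $F_\sigma$, so we select a few greedily.

For a family $\mathcal F$ of events, $\mathrm{Cover}(\mathcal F,N)$ starts from $U=\emptyset$. It then repeats $N$ times the step of adding to $U$ the member $F$ with the largest estimated $P(F\setminus U)$. The estimates come from a second sample and are accurate to $1/(2N_1)$. The true gains sum to at most one, so some step gains at most $1/N$. Hence, for $N\le N_1$, the result satisfies

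$$P(F\setminus U)\le2/N\qquad\text{for all }F\in\mathcal F.\tag{2}$$

Define $A_Q=\mathrm{Cover}(\{F_\sigma\}_\sigma,N_1)$.

**Lemma 5 (Stage 2 Output)** *In case 1 of Lemma 4, $P_\ell(A_Q)\ge1-\eta$. In case 2, $P_\ell(A_Q)\le\eta$.*

Thus $A_Q$ reads off, from one sample, how the DAG that generated the sample answers $Q$.

**Stage 3: Pruning.** An *objection* to a pattern $H$ is an event of one of two kinds, where $Q$ is a panel of $M$ questions:

- $A_Q$, if $H$ answers no to all of $Q$;
- the complement $A_Q^c$, if $H$ answers yes to all of $Q$.

We discard $H$ if a few objections cover almost the whole population.

**Algorithm 1**

```
Input: two independent samples from p_M, and w
Stage 1: for every context c with |c| ≤ t, build the candidate H_c
Stage 2: for every panel Q of M questions
             A_Q ← Cover({F_σ : σ assigns tests to Q}, N_1)
Stage 3: for every candidate H
             O_H ← Cover(objections to H, N_2)
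             keep H if the estimate of 1 − P(O_H) is at least w/2
Return a maximal set of kept candidates at pairwise distance ≥ 12M
```

**Computational complexity.** There are $n^{O(h)}$ contexts, panels, and assignments. Whether a distance is below $12M$ can be decided by enumeration in time $n^{O(h)}$. With all parameters displayed, the error in Theorem 1 is at most an absolute constant times $d\log s\cdot(\kappa+\alpha^{-2})\,\alpha^{-2}\log(1/(\alpha w))$.

## 5 Lower Bounds

We now address Objective₃. A *matching network* has variables in $\{\pm1\}$ and a skeleton that is a matching. Each matched pair has law $(1\pm x_ix_j/2)/4$, each unmatched node is uniform, and these parts are independent. Such a network is $(1/2,1)$-context faithful, with the conditioned nodes as the exceptional set.

**Theorem 4 (Logarithmic Ambiguity)** *Let $v$ be a multiple of 4 with $2048\le v\le n$. For some $K\le4^v$, there are two equally weighted mixtures of $K$ matching networks that have the same distribution, and whose $2K$ DAGs are at pairwise distance at least $v/4\ge\frac18\log_2K$.*

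Hence neither the error in Theorem 1 nor the threshold in Theorem 2 can be $o(h)$, even with unlimited data. Corollary 1 is also tight up to the factor $h$. Indeed, take $K/2$ disjoint edges, and for each edge two components containing only that edge, with opposite signs. Their equally weighted mixture is uniform.

A statistical query algorithm (Kearns, 1998) sees the distribution only through expectations of functions bounded by one, each given to within a tolerance. Algorithm 1 can be run in this model with tolerance $w^{O(1)}$.

**Theorem 5 (Computational Cost)** *For every $A\ge1$ there are $a>0$ and $n_0$ for which the following holds. Let $n\ge n_0$ and $K=2^g$ for an integer $1\le g\le\sqrt n$. Suppose that a statistical query algorithm, on every equally weighted mixture of $K$ matching networks with a common DAG, returns at most $K$ patterns. Suppose that with probability at least $2/3$, one of them is within distance $Ag$ of that DAG. Then the algorithm makes more than $n^{ag}$ queries or uses a tolerance below $n^{-ag}$.*

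Finally, the assumption must refer to contexts.

**Proposition 1 (Ordinary Faithfulness Is Insufficient)** *Let $d=3$. There is $\alpha>0$ such that, for every $N$, some distribution on $3N+1$ binary nodes is both an ordinarily $\alpha$-faithful network and an equal mixture of two such networks, with the first DAG at distance at least $N$ from the other two.*

## 6 Discussion

**Summary.** A hidden label can destroy every conditional independence among the observed variables. Under context faithfulness, a label with $K$ values of comparable probability can nevertheless conceal the structure of a component at only $\Theta(\log K)$ nodes. The same quantity sets the threshold for exact recovery and the exponent of the statistical query complexity.

**Limitations.** The constants are large, and Algorithm 1 is not intended for practical use. Theorem 1 does not locate the exceptional nodes, and it makes no claim about orientations propagated from v-structures. Context faithfulness shares the restrictiveness of other strong faithfulness conditions (Uhler et al., 2013). We also assume that $L$ is the only hidden variable.

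**Future work.** It remains open whether time polynomial in both $n$ and $K$ suffices when $K^{O(1)}$ exceptional nodes are allowed. Other directions are a finite-sample version of Theorem 3, and the use of interventions to resolve only the nodes that observations leave ambiguous.

## A Proofs of the Main Results

### A.1 Proof of Lemma 1

Let $c=\{X_T=x_T\}$.

**Statement 1.** The *branches* at a node are the subtrees attached to it through its neighbors. Let $Z$ consist of $T$ and all nodes with at least three branches that meet $T$. The latter nodes have degree at least three in the subforest formed by the paths between nodes of $T$. The leaves of that subforest lie in $T$, so $|Z|\le2|T|$.

Take an edge $i\to j$ avoiding $Z$ and a set $S$ of at most $d$ other nodes. Condition on $c$ and on any value $x_S$. By belief propagation (Pearl, 1988), the conditional law of $(X_i,X_j)$ is proportional to

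$$\pi(x_i)\,\lambda_i(x_i)\,\Gamma(x_j\mid x_i)\,\lambda_j(x_j).$$

The factors have the following properties.

- $\pi$ is an average of rows of the table of $i$, so $\pi\ge\theta$.
- $\Gamma$ averages the table of $j$ over its other parents, with weights that do not depend on $x_i$. The sign condition gives $|\det\Gamma|\ge\theta$.
- $\lambda_i$ and $\lambda_j$ are products of messages from children, excluding the message from $j$ to $i$. The two values of a message differ by a factor of at most $1/\theta$, and they are equal unless its branch meets $T\cup S$.

At most $d+2$ branches at either node meet $T\cup S$. Scale each $\lambda$ to have maximum one. Its minimum is then at least $\theta^{d+2}$, and the normalizing constant of the display is at most one. The covariance of two $\{0,1\}$-valued variables is the determinant of their joint table, so $|\mathrm{Cov}(X_i,X_j)|\ge\theta^{2d+7}$.

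For an unshielded noncollider $(i,k,j)$ avoiding $Z\cup S$, the endpoints are independent given $X_k$, $c$, and $x_S$. Since $X_k$ is binary,

$$|\mathrm{Cov}(X_i,X_j)|=\frac{|\mathrm{Cov}(X_i,X_k)\,\mathrm{Cov}(X_k,X_j)|}{\mathrm{Var}(X_k)}\ge\theta^{4d+14}.$$

In both cases, $\mathrm{dep}$ is four times the average absolute covariance.

**Statement 2.** Let $Z$ be the set of nodes within distance $(d+1)R$ of $T$, so that $|Z|\le\kappa|T|$. Take a test $(i,j,S)$ of a question that is answered no and avoids $Z$. Let $B$ consist of the nodes of its block that can be reached from $\{i,j\}$ by steps of length at most $R$ inside the block.

Then $B$ is at distance more than $R$ from $T\cup(S\setminus B)$. Given $c$ and any value of $X_{S\setminus B}$, the law of $X_B$ is therefore within $\alpha/8$ of its unconditional law. By (3) below, the test $(i,j,S\cap B)$ has dependence at least $\alpha/2$ under this law. Averaging over $X_{S\setminus B}$ completes the proof. ∎

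### A.2 Proof of Lemma 2

We first show that, for distributions on $B(\tau)$,

$$|\mathrm{dep}_\mu(\tau)-\mathrm{dep}_{\mu'}(\tau)|\le4\|\mu-\mu'\|_1.\tag{3}$$

Fix $x_S$. Let $a$ and $b$ be the row and column sums of the table $\mu(\cdot,\cdot,x_S)$, and let $u$ be its mass. Its contribution to $\mathrm{dep}_\mu$ is its $\ell_1$ distance from $a\otimes b/u$, read as zero if $u=0$. Moreover,

$$\|a\otimes b/u-a'\otimes b'/u'\|_1\le\|a-a'\|_1+\|b-b'\|_1+|u-u'|.$$

Each term on the right is at most the $\ell_1$ distance between the two tables. Summing over $x_S$ gives (3).

Let $\nu=p_\ell(\cdot\mid c)$. The chain rule along the topological order of $\mathcal G_\ell$ gives

$$\log\frac1{p_\ell(c)}=\mathrm{KL}(\nu\|p_\ell)=\sum_j\mathbb E_\nu\log\frac{\nu(X_j\mid X_{<j})}{p_\ell(X_j\mid X_{\mathrm{pa}(j)})}\ge\sum_jI_\nu(X_j;X_{<j}\mid X_{\mathrm{pa}(j)}).$$

Thus at most $128\alpha^{-2}\log(1/p_\ell(c))$ terms of the last sum exceed $\alpha^2/128$. Let $Z_\ell(c)$ consist of the corresponding nodes $j$ together with the exceptional set of Definition 3.

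Consider a question avoiding $Z_\ell(c)$. If the answer is yes, Pinsker's inequality gives $\mathrm{dep}_\nu\le\alpha/8$ for the canonical test. If the answer is no, every test has $\mathrm{dep}_\nu\ge\alpha$. By (3), replacing $\nu$ by $\mu$ changes these values by at most $16\varepsilon=\alpha/4$. ∎

### A.3 Proof of Lemma 3

Start from the empty context. As long as there are $B$ and $x_B$ with $|B|\le r$ such that

$$p_\ell(x_B\mid c)\ge\frac{\varepsilon}{2s^r}\qquad\text{and}\qquad p_\ell(x_B\mid c)>(1+\varepsilon)\,p_{\mathrm M}(x_B\mid c),$$

replace $c$ by $c\cap\{X_B=x_B\}$.

Each step multiplies $p_\ell(c)/p_{\mathrm M}(c)$ by more than $1+\varepsilon$. This ratio starts at one and never exceeds $1/w$, so there are at most $h/\log(1+\varepsilon)$ steps. Each step adds at most $r+\log(2s^r/\varepsilon)$ to the cost. The final context therefore has $\mathrm{cost}_\ell(c)\le t$, and hence $|c|\le t$ and $p_{\mathrm M}(c)\ge we^{-t}$.

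At termination, for every $|B|\le r$, the positive part of $p_\ell(X_B\mid c)-p_{\mathrm M}(X_B\mid c)$ has mass at most $\varepsilon/2+\varepsilon$. The two laws are thus within $3\varepsilon$ in $\ell_1$. By (1), Lemma 2 applies to $\hat p(\cdot\mid c)$ on every block.

Consequently, $H_c$ and $\mathcal G_\ell$ have the same adjacencies outside $Z_\ell(c)$. They then have the same unshielded triples there, and Lemma 2 gives the same marks. Finally, $|Z_\ell(c)|\le\kappa't=z_0$. ∎

### A.4 Proof of Lemma 4

In case 1, let $\sigma$ assign the canonical test to every question that $\mathcal G_\ell$ answers with yes. In case 2, let $\sigma$ be arbitrary. Call the at most $z$ excluded questions *irregular*. We bound three events under $P_\ell$.

**Unlikely contexts.** For fixed $\omega$, the context $c_m$ has at most $s^{rm}$ possible values. Hence $p_\ell(c_m)<(\beta/3)s^{-rm}$ has probability at most $\beta/3$. Outside this event, every $c_u$ has $\mathrm{cost}_\ell(c_u)\le t$, so (1) applies to it.

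**Rounds affected by conditioning.** Call round $u$ *exposed* if $\mathrm{cost}_\ell(c_{u-1})\le t$ and its question is irregular or meets $Z_\ell(c_{u-1})$. The context $c_{u-1}$ is determined by $X$ and $\omega_1,\dots,\omega_{u-1}$, and $\omega_u$ is independent of these. Since the questions are disjoint, the conditional probability of exposure is at most $(z+z_0)/M(z)\le1/8$. By the Azuma–Hoeffding inequality, the probability of at least $m/4$ exposed rounds is at most $e^{-m/32}\le\beta/3$.

**Rounds affected by mixing.** Call round $u$ *distorted* if

$$\|p_\ell(X_{B_u}\mid c_{u-1})-p_{\mathrm M}(X_{B_u}\mid c_{u-1})\|_1>3\varepsilon .$$

Let $a_u\in(0,1]$ be the affinity of these two laws. Since $\mathrm{aff}(\mu,\nu)\le\exp(-\|\mu-\nu\|_1^2/8)$, a distorted round has $a_u\le e^{-\varepsilon^2}$.

Fix $\omega$. Under $p_\ell$, the conditional expectation of

$$\sqrt{p_{\mathrm M}(X_{B_u}\mid c_{u-1})\big/p_\ell(X_{B_u}\mid c_{u-1})}$$

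given $c_{u-1}$ equals $a_u$. Multiplying over the rounds shows that

$$Y=\sqrt{\frac{p_{\mathrm M}(c_m)}{p_\ell(c_m)}}\ \prod_{u=1}^m\frac1{a_u}$$

has expectation one. Domination bounds the square root below by $\sqrt w$. Thus $Y\ge\sqrt w\,e^{\varepsilon^2m/4}$ whenever at least $m/4$ rounds are distorted. By Markov's inequality, this has probability at most $w^{-1/2}e^{-\varepsilon^2m/4}\le\beta/3$.

Outside the three events, more than half of the rounds are neither exposed nor distorted. In each such round, the question is regular and avoids $Z_\ell(c_{u-1})$, and $\hat p(X_{B_u}\mid c_{u-1})$ is within $4\varepsilon$ of $p_\ell(X_{B_u}\mid c_{u-1})$. By Lemma 2, all these rounds pass in case 1, and none of them passes in case 2. ∎

### A.5 Proof of Lemma 5

In case 1, take $\sigma$ from Lemma 4. By (2) and domination,

$$P_\ell(A_Q^c)\le P_\ell(F_\sigma^c)+\frac{P(F_\sigma\setminus A_Q)}{w}\le\beta+\frac2{wN_1}\le\eta .$$

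In case 2, $A_Q$ is a union of at most $N_1$ events, each of $P_\ell$-probability at most $\beta$. Hence $P_\ell(A_Q)\le N_1\beta\le\eta$. ∎

### A.6 Proof of Theorem 1

**Estimation.** Event (1) holds if $\hat p$ is accurate to $\varepsilon we^{-t}/(2s^r)$ on all contexts of size at most $t+r$. There are $n^{O(h)}$ such contexts, and $e^t=w^{-O(1)}$. By Hoeffding's inequality and a union bound, $w^{-O(1)}\log(n/\delta)$ samples give (1) with probability at least $1-\delta/2$.

Condition on the first sample. The events $F_\sigma$ are then fixed, and there are $n^{O(h)}$ of them. Every event estimated in Stages 2 and 3 is described by a Boolean formula of size $O(N_1N_2)$ in these events. The number of such formulas is $\exp(w^{-O(1)}\log n)$. Hence a second sample of size $w^{-O(1)}\log(n/\delta)$, with independent seeds, estimates all their probabilities to within $1/(2N_1)<w/4$, with probability at least $1-\delta/2$.

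**Good candidates are kept.** Suppose that $\mathrm{dist}(H,\mathcal G_\ell)\le z_0$. On any panel, $\mathcal G_\ell$ gives the same response as $H$ to all but at most $z_0$ questions. By Lemma 5, every objection to $H$ has $P_\ell$-probability at most $\eta$. Therefore

$$P(O_H^c)\ge wP_\ell(O_H^c)\ge w(1-N_2\eta)\ge3w/4,$$

and $H$ is kept.

**Distant candidates are discarded.** Suppose that $\mathrm{dist}(H,\mathcal G_\ell)\ge6M$ for every $\ell$. For each $\ell$, fact (P) and Lemma 5 provide an objection $O_\ell$ to $H$ with $P_\ell(O_\ell)\ge1-\eta$. By (2) and domination,

$$P_\ell(O_H^c)\le\eta+\frac{P(O_\ell\setminus O_H)}{w}\le\eta+\frac2{wN_2}\le\frac w4 .$$

Averaging over $L$ gives $P(O_H^c)\le w/4$, so $H$ is discarded.

**The output.** Every returned pattern is at distance less than $6M$ from some component, which proves statement 2. Two returned patterns cannot both be this close to the same component pattern, which proves statement 3.

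By Lemma 3, each component is within $z_0$ of a candidate, and that candidate is kept. By maximality, the component is within $z_0+12M$ of a returned pattern. This proves statement 1. The running time was bounded in Section 4.3. ∎

### A.7 Proof of Theorem 2

Let $M'=M(6M)=O(h)$, and suppose that the components are at pairwise distance at least $6M'+12M$. Let $w_\ell$ be their weights, and note that their number satisfies $K\le1/w$.

Run Algorithm 1. Each $\mathcal G_\ell$ is within $z_0+12M$ of a returned pattern, and that pattern is within $6M$ of some component. Since $z_0+18M<6M'$, this component is $\mathcal G_\ell$ itself. At most $K$ patterns are returned, so there are exactly $K$. We label them so that $\mathrm{dist}(H_\ell,\mathcal G_\ell)<6M$.

For $\ell\ne\ell'$, we have $\mathrm{dist}(H_\ell,H_{\ell'})\ge6M'$. Fact (P) gives a panel $Q$ of $M'$ questions on which one of these patterns always answers yes and the other always answers no. The DAGs $\mathcal G_\ell$ and $\mathcal G_{\ell'}$ agree with their respective patterns on all but at most $6M$ of these questions.

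Construct $A_Q$ using a fresh sample and seeds in $\{1,\dots,M'\}^m$. By Lemma 5 with $z=6M$, either $A_Q$ or its complement is an event $D_{\ell\ell'}$ with

$$P_\ell(D_{\ell\ell'})\ge1-\eta,\qquad P_{\ell'}(D_{\ell\ell'})\le\eta .$$

The answers of $H_\ell$ determine which of the two to take.

Set $D_\ell=\bigcap_{\ell'\ne\ell}D_{\ell\ell'}$. The measure $P(X\in\cdot\,,D_\ell)$ differs from $w_\ell p_\ell$ in $\ell_1$ by at most $w_\ell K\eta+\eta\le2\eta w_\ell/w$. Hence $P(D_\ell)\ge w/2$ and

$$\|P(X\in\cdot\mid D_\ell)-p_\ell\|_1\le4\eta/w\le\varepsilon .$$

Draw $w^{-O(1)}\log(n/\delta)$ further samples with seeds. Those falling in $D_\ell$ estimate every marginal of $p_\ell$ on at most $r$ nodes to within $4\varepsilon$. The empty context has cost zero, so Lemma 2 applies to it without exceptions. The rule of Stage 1, applied to these marginals, therefore returns exactly the pattern of $\mathcal G_\ell$. Dividing $\delta$ among the sampling steps completes the proof. ∎

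### A.8 Proof of Theorem 3

We first show that any two uniformly $\alpha$-faithful networks $(\mathcal G,q)$ and $(\mathcal G',q')$ satisfy

$$\mathrm{aff}(q,q')\le\exp\Big(-\frac{\alpha\,\mathrm{dist}(\mathcal G,\mathcal G')}{6(d+1)}\Big).\tag{4}$$

As in (P), after exchanging the networks if necessary, there is a panel of at least $\mathrm{dist}(\mathcal G,\mathcal G')/6$ questions that $\mathcal G'$ answers with yes and $\mathcal G$ answers with no. Give each question its canonical test $(i,j,\mathrm{pa}'(j))$ in $\mathcal G'$, and sort the questions by $j$ in the order of $\mathcal G'$.

Scan the list, and retain a question if it avoids the union $U$ of the blocks retained so far. A retained block meets at most $d$ other questions. Hence at least a fraction $1/(d+1)$ of the questions is retained.

Consider a question at the moment it is retained, and let $S=U\cup\mathrm{pa}'(j)$. The set $S$ avoids the question, and all of $S\cup\{i\}$ precedes $j$ in $\mathcal G'$. Thus $q'(X_i,X_j\mid x_S)$ is a product law, and its affinity with $q(X_i,X_j\mid x_S)$ is at most $e^{-\alpha}$. Integrating over $x_S$, and using that marginalization cannot decrease affinity, gives

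$$\mathrm{aff}(q_{S\cup\{i,j\}},q'_{S\cup\{i,j\}})\le e^{-\alpha}\,\mathrm{aff}(q_S,q'_S)\le e^{-\alpha}\,\mathrm{aff}(q_U,q'_U).$$

Iterating over the retained questions proves (4).

Now draw $X$ from the common distribution, and draw $L$ and $L'$ independently from their conditional laws given $X$. Let $\nu$ be the law of $X$ given $(L,L')$. Jensen's inequality gives

$$-2\log\mathrm{aff}(p_L,p'_{L'})\le\mathrm{KL}(\nu\|p_L)+\mathrm{KL}(\nu\|p'_{L'}).$$

The right-hand side has expectation $I(X;L'\mid L)+I(X;L\mid L')$. Since $L$ and $L'$ are independent given $X$, this is at most $I(X;L')+I(X;L)$. Combining with (4) proves the theorem. ∎

### A.9 Proof of Theorem 4

There are $(v-1)!!$ perfect matchings on $v$ nodes. At most $2^{v/2}(v/2-1)!!$ of them share $v/4$ or more edges with a given one. Greedy selection therefore gives at least $(v/8)^{v/4}\ge4^v$ matchings that pairwise share fewer than $v/4$ edges. Keep $4^v$ of them. Any two are at distance at least $v/4$, because the unshared edges of one matching are disjoint.

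Give every edge the positive sign. Each resulting distribution is a vector of $2^v$ entries, all multiples of $8^{-v/2}$. A sum over a subfamily can thus take at most

$$(4^v8^{v/2}+1)^{2^v}\le2^{4v2^v}<2^{4^v}$$

values. Hence two distinct subfamilies have the same sum.

Remove their common members. The remaining subfamilies are disjoint and have equal sums. Comparing total masses shows that they have the same size $K\le4^v$, and $K\ge2$ because distinct matchings give distinct distributions. Dividing by $K$ and adding $n-v$ isolated nodes gives the two mixtures. ∎

### A.10 Proof of Theorem 5

Let $N=\lceil4A\rceil g$. For a sufficiently small $\gamma=\gamma(A)>0$, we have $\sum_{u\le\gamma g}\binom Nu<2^g$. Hence we can greedily choose $y_1,\dots,y_N\in\mathbb F_2^g$ so that no nonempty set of at most $\gamma g$ of them sums to zero.

Let $\pi$ be a uniformly random placement of $N$ labeled disjoint pairs in $\mathbf V$. In component $\ell\in\mathbb F_2^g$, give pair $u$ the sign $(-1)^{\langle y_u,\ell\rangle}$. Relative to the uniform distribution, the mixture $p_\pi$ has density

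$$\sum_{J:\ \sum_{u\in J}y_u=0}2^{-|J|}\prod_{i\in\pi(J)}x_i ,$$

where $\pi(J)$ is the union of the pairs indexed by $J$.

Fix a query $f$ with $|f|\le1$. The set $\pi(J)$ is uniform among sets of size $2|J|$. For each nonempty $J$ in the sum, Parseval's identity therefore gives

$$\mathbb E_\pi\hat f(\pi(J))^2\le\binom n{2|J|}^{-1}\le\Big(\frac{2N}n\Big)^{2\gamma g}.$$

By the Cauchy–Schwarz inequality and $g\le\sqrt n$, for sufficiently large $n$,

$$\mathbb E_\pi\big(\mathbb E_{p_\pi}f-\mathbb E_{\mathrm{unif}}f\big)^2\le4^N\Big(\frac{2N}n\Big)^{2\gamma g}\le n^{-\gamma g/2}.$$

Set $a=\gamma/8$. Suppose that the algorithm makes at most $n^{ag}$ queries, each with tolerance at least $n^{-ag}$. Answer every query with its expectation under the uniform distribution. The queries and the output are then independent of $\pi$. By Markov's inequality and a union bound, all answers are valid for $p_\pi$, except with probability at most $n^{-ag}$.

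Fix an output pattern that is within distance $Ag$ of some placement $\pi_0$. If it is also within $Ag$ of $\pi$, the two placements are within distance $2Ag\le N/2$. They then share at least $N/2$ edges, which has probability at most $2^N(2N/n)^N$. A union bound over the $K\le2^N$ output patterns bounds the success probability by $n^{-ag}+(8N/n)^N$. This is below $2/3$ for large $n$. ∎

### A.11 Proof of Proposition 1

Let $X_0$ be a fair bit. Given $X_0$, draw $N$ independent triples $(X_i,X_k,X_j)$. If $X_0=0$, their common law $\mu_0$ factorizes according to $i\to k\leftarrow j$. If $X_0=1$, their common law $\mu_1$ factorizes according to $i\to k\to j$.

Taking $L=X_0$ expresses this distribution as a mixture of two networks in which no pair $\{i,j\}$ is adjacent. The distribution is also a single network, in which node 0 points to every other node and each triple is a triangle. That DAG has in-degree three and is at distance at least $N$ from both components.

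It remains to choose the tables. Up to permuting the triples, there are finitely many tests, and their dependencies do not involve $N$. The vanishing of each dependence is an algebraic condition on the tables. It therefore suffices to make each required dependence nonzero for some choice of tables, since a generic choice then works for all of them at once.

For the two components, this is the usual generic faithfulness of three-node networks. For the single network, there are three cases.

- For the pair $\{i,j\}$ with $k\in S$, let $\mu_0$ set $X_k=X_i\oplus X_j$ with fair inputs, and let $\mu_1$ be uniform.
- For every other test of a pair within a triple, let $\mu_1$ copy a fair bit along the chain between its two endpoints, leaving any remaining node independent and uniform. Let $\mu_0$ be uniform.
- For a pair containing node 0, or an unshielded triple centered at node 0, let $\mu_0$ and $\mu_1$ be product laws with means $1/3$ and $2/3$.

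These cases cover every question that the single DAG answers with no. Fix generic tables, and let $\alpha$ be the smallest of the finitely many required dependencies, capped at one. ∎
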